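# How Many Elements Should a Stochastic Minimax Algorithm Keep?

Claude

*Autonomous unpublished manuscript*

## PREFACE

We minimize $\max_y f(x,y)$ over a compact convex set, where $f$ is convex and Lipschitz in $x$ and need not be concave in $y$. Points $y$ come from an outside source, and at most $M\ge2$ of them can be kept. When $y$ ranges over $N$ uniformly sampled points, we attain expected error $\varepsilon$ with

$$\frac{N}{\varepsilon\sqrt M}+\frac{N}{\varepsilon^{2/3}}+\frac1{\varepsilon^2}$$

draws and evaluations on average, up to logarithmic factors. For $N\ge4M$ and sufficiently large dimension we prove a matching lower bound. For continuous $f$ and an arbitrary compact set of points $y$, the method converges with probability 1 when applied to rounded draws from any measure that gives positive mass to the near-maximizers.

## 1. Introduction

Our purpose is to determine the cost of keeping few points of $Y$ while solving

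$$\min_{x\in X}F(x),\qquad F(x)=\max_{y\in Y}f(x,y).\tag{1}$$

Here $X\subset\mathbb R^n$ is convex and compact, $Y\subset\mathbb R^m$ is compact, and $f$ is continuous and convex in $x$. We scale the problem so that the diameter of $X$ and the norms of the subgradients $f_x$ are at most 1.

Ermoliev and Gaivoronski (1982) studied a procedure that needs only two points of $Y$. It compares a retained point with a new random one and takes a subgradient step for the better of the two. They proved convergence in the mean and, under an additional condition on the step sizes, with probability 1. Their theorem gives no rate and does not say what a larger set would gain.

To make these questions precise, we define an **$M$-element procedure**. It has a working set $W\subset Y$, initially empty, with $|W|\le M$ at all times. Two operations are counted:

* An *arrival* adds the next point of the source to $W$. The source is a deterministic or random sequence in $Y$, independent of $f$ and of the procedure's random numbers.
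* An *evaluation* returns $f(x,y)$ and $f_x(x,y)$ for chosen $x\in X$ and $y\in W$.

Discarding points and all other computations are free. A discarded point cannot be evaluated until it arrives again. The restriction is natural when each $y$ is a bulky scenario read from a stream.

Suppose that $Y$ has $N$ points, or has been replaced by such a set. The subgradient method with a full scan is a two-element procedure of cost $O(N\varepsilon^{-2})$. The sampling methods of Wei, Haskell and Zhao (2018) and of Gladin, Popova and Babinskii (2026) also take order $\varepsilon^{-2}$ steps, each with an approximate inner maximization. They save work when many points are nearly maximal.

With unrestricted access to all $N$ functions, Carmon et al. (2021) and Asi et al. (2021) showed that the complexity is $N\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms; see also Carmon and Hausler (2022). The method of Asi et al. makes about $\varepsilon^{-4/3}$ random accesses per full scan, so it does not keep to a small working set. For *averages of smooth* functions, Lee et al. (2015) obtained a related trade-off between local storage and rounds of communication.

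We show that the problem with a working set is governed by

$$R(\varepsilon,M)=\frac1{\varepsilon\sqrt M}+\frac1{\varepsilon^{2/3}}.$$

Up to logarithms, $R$ scans and $NR+\varepsilon^{-2}$ evaluations suffice (Theorem 1). For $N\ge4M$ and large $n$, no randomized procedure has a smaller order of total cost (Theorem 2). In particular, again up to logarithms:

* Two elements give cost $N/\varepsilon+\varepsilon^{-2}$, with no smoothness assumption.
* About $\varepsilon^{-2/3}$ elements give the optimal cost for unrestricted access.

These results concern a new procedure, not the 1982 iteration. They are worst-case bounds in $N$ and do not exploit an abundance of nearly maximal points. The constants are large and have not been optimized.

Several ingredients are known. We use the smoothing of Nesterov (2005), its exponentiation in small balls from Carmon et al. (2021), and the bias reduction of Blanchet and Glynn (2015), which Asi et al. applied to proximal points. Variance reduction comes from Johnson and Zhang (2013) and Xiao and Zhang (2014). Placing it inside an accelerated proximal method is due to Frostig et al. (2015) and Lin, Mairal and Harchaoui (2015), and Lee et al. fed it with stored samples.

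Our construction smooths each function separately and chooses proximal problems of condition number $O(M)$. One scan then collects enough points for a constant fraction of a variance-reduction epoch.

## 2. Algorithm

First let the source run through a finite set $Z=\{z_1,\dots,z_N\}\subset Y$. Write $f_i=f(\cdot,z_i)$ and $F_Z=\max_i f_i$. A **sweep** reads the source until every $z_i$ has appeared, and processes each at its first appearance. The order is arbitrary. We denote projection onto $D$ by $\Pi_D$ and a closed ball by $B(c,r)$.

For $0<\eta\le1/2$ put

$$\kappa=\min\{M,\eta^{-2/3}\},\qquad \lambda=\frac1{\eta\kappa},\qquad\theta=\eta\sqrt\kappa .$$

Then $\lambda\theta^2=\eta$ and $\kappa\theta\le1$. Define

$$g_i(x)=\min_{z\in X}\Big\{f_i(z)+\frac{\|z-x\|^2}{2\eta}\Big\},\qquad \Phi(x)=\eta\ln\sum_i e^{g_i(x)/\eta},\tag{2}$$

$$p_\nu(u)=\arg\min_{x\in X}\Big\{\Phi(x)+\frac\nu2\|x-u\|^2\Big\}.$$

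For $c,u\in X$ and $\lambda\le\nu\le1/\eta$, let $\pi_i$ be the probabilities proportional to $e^{f_i(c)/\eta}$, and set

$$a_i(x)=g_i(x)-f_i(c)+\tfrac\nu2\big(\|x-u\|^2-\|c-u\|^2\big),\qquad h_i=\eta e^{a_i/\eta},\qquad H=\sum_i\pi_ih_i .$$

We also fix

$$\Lambda=e^{20},\quad L=2\Lambda/\eta,\quad\mu=\lambda/\Lambda,\quad\alpha=1/(160L),\quad T=\lceil5/(\alpha\mu)\rceil=O(\kappa).$$

A routine $V(t)$ with precision parameter $t\ge1$ has a *reduced-bias version* $V[t,b]$, where $0<b\le1/2$. Put $J=\lceil2\log_2(1/b)\rceil$ and $t'=14Jt$. Draw $j\ge1$ with probability $2^{-j}$ and, using independent calls, return

$$V[t,b]=V(t')+\mathbf 1_{\{j\le J\}}\,2^j\big(V(2^jt')-V(2^{j-1}t')\big).\tag{3}$$

The algorithm consists of four nested routines. Every call uses fresh random numbers.

**(i) Gradient of one term, $\Gamma_i(x;t)$.** Apply $\lceil\Lambda^2t\rceil$ projected subgradient steps to the minimization in (2), restricted to $X\cap B(x,\eta)$. The $k$-th step size is $2\eta/(k+1)$. Let $z$ be the average of the query points, with weights proportional to $k$. Return

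$$e^{a_i(x)/\eta}\big(\nabla g_i(x)+\nu(x-u)\big),$$

with $g_i(x)$ replaced by $f_i(z)+\|z-x\|^2/(2\eta)$ and $\nabla g_i(x)$ by $(x-z)/\eta$.

**(ii) Local minimization, $\mathrm{Loc}(c,u,\nu;t)$.** Put $D=X\cap B(c,\eta)$ and $\sigma^2=\mu^2\eta^2/(720t)$. Find the normalizing constant of $\pi$ in one sweep. Starting from $w^0=c$, perform $\lceil\log_2(4\Lambda^2\kappa t)\rceil$ epochs.

An epoch first uses a sweep to compute

$$G=\sum_i\pi_i\,\Gamma_i[w^0;t_i,\sigma/2],\qquad t_i=\max\{1,2\pi_i/\sigma^2\}.$$

With $t_*=\max\{1,1/(T\sigma^2)\}$ and independent indices $i_k\sim\pi$, it then takes, for $k=0,\dots,T-1$,

$$\xi^k=G+\Gamma_{i_k}[w^k;t_*,\sigma/2]-\Gamma_{i_k}[w^0;t_*,\sigma/2],\qquad w^{k+1}=\Pi_D(w^k-\alpha\xi^k).$$

The average of $w^1,\dots,w^T$ is the next $w^0$. Return the last such average.

The points $z_{i_k}$ are collected $M-1$ at a time, by one sweep for each batch. When $z_i$ is processed, it overwrites each of $M-1$ places independently, with probability $\pi_i$ divided by the total weight processed so far, including $\pi_i$ (Chao, 1982).

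**(iii) Proximal point, $\mathrm{Prox}(u;t)$.** Put $I=2+6\eta^{-1}\ln\kappa$ and $q=\lceil8\ln(2It/\eta^2)\rceil$. Start with $c=u$ and $\nu=1/\eta$, and repeat the following round.

Run $\mathrm{Loc}(c,u,\nu;144t)$ independently $q$ times. Replace $c$ by an output that has more than half of the outputs within distance $\eta/(3\sqrt t)$, or by the first output if there is none. If $\nu=\lambda$, return $c$. Otherwise set

$$\nu\leftarrow\max\Big\{\lambda,\ \nu\Big(1+\frac{\eta}{2\|c-u\|+\eta}\Big)^{-1}\Big\}.\tag{4}$$

**(iv) A stage.** Given $x^0\in X$, put $v^0=x^0$ and $K=\lceil4/\theta\rceil$. For $k=0,\dots,K-1$ compute

$$u^k=(1-\theta)x^k+\theta v^k,\qquad \hat p^k=\mathrm{Prox}[u^k;1/(\kappa\theta),\eta],$$

$$x^{k+1}=\Pi_X(\hat p^k),\qquad v^{k+1}=\Pi_X\Big(v^k-\frac{u^k-\hat p^k}{4\theta}\Big).$$

Return $\mathrm{Prox}(\bar x;1)$, where $\bar x$ is the average of $x^0,\dots,x^{K-1}$.

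Let $\ell=1+\ln N$. The procedure $\mathcal A(Z,\varepsilon)$ runs stages with $\eta=1/2,1/4,\dots$ and stops after the first one with $10\ell\eta\le\varepsilon$. The first stage starts anywhere in $X$, and each later stage starts at the preceding output.

For a general $Y$ carrying a probability measure $P$, partition $Y$ by the half-open dyadic cubes of side $2^{-j}$. Choose a representative in every cell of positive measure, and call the set of representatives $Z_j$. A source for $Z_j$ is obtained by drawing independently from $P$ and rounding each draw to its representative. Let $\hat x^j$ be the output of $\mathcal A(Z_j,2^{-j})$.

In what follows, $X^*$ and $F^*$ are the solution set and the optimal value of (1). The symbol $\tilde O$ hides a factor $C\ln^C(2N/\varepsilon)$, with $C$ absolute. Finally,

$$\gamma(\varepsilon)=\inf_{x\in X}P\{y:f(x,y)\ge F(x)-\varepsilon\},$$

$$\omega_j=\sup\{|f(x,y)-f(x,y')|:\ x\in X,\ y,y'\in Y,\ \|y-y'\|_\infty\le2^{-j}\}.$$

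**Theorem 1.** *Let $M\ge2$, and suppose that*

*(a) $X\subset\mathbb R^n$ is convex and compact with diameter at most 1, and $Y\subset\mathbb R^m$ is compact;*

*(b) $f$ is continuous, $f(\cdot,y)$ is convex, and evaluations return subgradients of norm at most 1.*

*Then for every $N$-point set $Z\subset Y$ and $0<\varepsilon\le1/2$, $\mathcal A(Z,\varepsilon)$ is an $M$-element procedure whose output $\hat x$ satisfies*

$$E F_Z(\hat x)-\min_XF_Z\le\varepsilon .$$

*On average it uses*

$$\tilde O\big(R(\varepsilon,M)\big)\ \text{sweeps}\qquad\text{and}\qquad\tilde O\big(NR(\varepsilon,M)+\varepsilon^{-2}\big)\ \text{evaluations}.$$

*If moreover*

*(c) $\gamma(\varepsilon)>0$ for all $\varepsilon>0$,*

*then, with probability 1, $F(\hat x^j)-F^*\le\omega_j+j^22^{-j}$ for all large $j$, and $\operatorname{dist}(\hat x^j,X^*)\to0$.*

**Proof.**

**1. Smoothing.** The Moreau envelope $g_i$ is convex on $\mathbb R^n$. Its gradient is $(x-z)/\eta$, where $z$ is the minimizer in (2), and this gradient is $1/\eta$-Lipschitz. For $x\in X$, optimality gives

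$$\|x-z\|^2/\eta\le f_i(x)-f_i(z)\le\|x-z\|.$$

Hence $\|x-z\|\le\eta$. On $X$ we therefore have $\|\nabla g_i\|\le1$, and the Lipschitz property of $f_i$ gives $f_i-\eta/2\le g_i\le f_i$. Consequently, on $X$,

$$F_Z-\eta/2\le\Phi\le F_Z+\eta\ln N,\qquad\|\nabla\Phi\|\le1.\tag{5}$$

Fix $u\in X$ and $\nu'<\nu$, and write $p=p_\nu(u)$, $p'=p_{\nu'}(u)$. Then

$$\|p-u\|\le1/\nu,\qquad\|p-u\|\le\|p'-u\|,\qquad\|p-p'\|\le(\nu/\nu'-1)\|p-u\|.\tag{6}$$

The first inequality is proved as above. The second follows by adding the inequalities that express the minimality of $p$ and $p'$. For the third, monotonicity of the subdifferential gives $\langle\nu(u-p)-\nu'(u-p'),p-p'\rangle\ge0$, that is,

$$\nu'\|p-p'\|^2\le(\nu-\nu')\langle u-p,p-p'\rangle .$$

**2. Bias reduction.** Suppose that $E\|V(t)-w\|^2\le\rho^2/t$ for all $t\ge1$. The expectation of (3) telescopes to $EV(2^Jt')$. The second term of (3) has second moment at most

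$$\sum_{j\le J}2^{-j}4^j\,\frac{6\rho^2}{2^jt'}=\frac{6J\rho^2}{t'}.$$

It follows that

$$\|EV[t,b]-w\|\le\rho b,\qquad E\|V[t,b]-w\|^2\le(2+12J)\rho^2/t'\le\rho^2/t.\tag{7}$$

If $V(\tau)$ has expected cost at most $A+B\tau$ for $\tau\le2^Jt'$, then $V[t,b]$ has expected cost at most

$$3A+35J^2Bt.\tag{8}$$

This applies separately to sweeps and to evaluations. All precision parameters and inverse biases in the algorithm are bounded by a fixed polynomial in $1/\eta$, so their logarithms are absorbed in $\tilde O$.

**3. Local minimization.** Write $p=p_\nu(u)$. We claim that

$$\|c-p\|\le\eta\quad\Longrightarrow\quad E\|\mathrm{Loc}(c,u,\nu;t)-p\|^2\le\eta^2/t.\tag{9}$$

We also claim that, whether or not $\|c-p\|\le\eta$, the routine uses $\tilde O(1)$ sweeps and on average $\tilde O(N+\kappa^2t)$ evaluations.

*Sampling and cost.* In a collecting sweep, the probability that a given place ends with $z_i$ telescopes to $\pi_i$, whatever the order. The places are independent. Together with the arriving point they hold at most $M$ elements.

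An epoch takes $1+\lceil T/(M-1)\rceil=O(1)$ sweeps, because $\kappa\le M$. By (8), its expected number of evaluations is

$$\tilde O\Big(N+\sum_it_i+Tt_*\Big)=\tilde O(N+T+\sigma^{-2})=\tilde O(N+\kappa^2t).$$

*Properties of $H$.* Assume now that $\|c-p\|\le\eta$. The function $H$ is a positive multiple of $\exp\{(\Phi+\frac\nu2\|\cdot-u\|^2)/\eta\}$, so $p$ minimizes it on $D$.

By (6), $\nu\|c-u\|\le2$. On $B(c,2\eta)$ we thus have $\|\nabla a_i\|\le7$ and $|a_i|\le15\eta$, and $\nabla a_i$ is $2/\eta$-Lipschitz. On this ball, therefore, $h_i$ is $\mu$-strongly convex, $\|\nabla h_i\|\le\Lambda$, and $\nabla h_i$ is $\Lambda/\eta$-Lipschitz.

The function $\psi(x)=h_i(x)-h_i(p)-\langle\nabla h_i(p),x-p\rangle$ is nonnegative. For $x\in D$, the point $x-\nabla\psi(x)/L$ lies in $B(c,2\eta)$. The descent inequality at that point yields $\|\nabla\psi(x)\|^2\le2L\psi(x)$. Averaging over $i$ and using the optimality of $p$, we get

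$$\sum_i\pi_i\|\nabla h_i(x)-\nabla h_i(p)\|^2\le2L\,(H(x)-H(p)),\qquad x\in D.\tag{10}$$

*Accuracy of the gradients.* We use the following bound of Lacoste-Julien, Schmidt and Bach (2012). For a $\mu_0$-strongly convex function with subgradients bounded by $B_0$, take $r$ projected subgradient steps of sizes $2/(\mu_0(k+1))$ and average as in (i). The resulting error in function value is at most $2B_0^2/(\mu_0(r+1))$.

In (i) we have $B_0=2$ and $\mu_0=1/\eta$. The error in $g_i(x)$ is thus at most $8\eta/r$. By strong convexity, the error in $\nabla g_i(x)$ is at most $4/\sqrt r$. For $x\in D$ and $r=\lceil\Lambda^2t\rceil$ this gives

$$\|\Gamma_i(x;t)-\nabla h_i(x)\|\le e^{15}(64/r+4/\sqrt r)\le1/\sqrt t .$$

So (7) applies with $\rho=1$. By independence of the terms of $G$,

$$E\|G-\nabla H(w^0)\|^2\le\sum_i\pi_i^2/t_i+\sigma^2/4\le\sigma^2 .$$

*One epoch.* Put $\delta_k=E[H(w^k)-H(p)]$ and $e^k=\xi^k-\nabla H(w^k)$. Let $\bar e^k$ be the conditional mean of $e^k$ given $G$ and all earlier steps. We do not condition on indices that have been collected but not yet used.

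Split $e^k$ into the sampling error for exact gradients, the error of $G$, and the errors of the two calls to $\Gamma_{i_k}$. Then (7) and (10) give

$$E\|e^k\|^2\le16L(\delta_k+\delta_0)+12T\sigma^2,\qquad E\|\bar e^k\|^2\le4\sigma^2 .$$

Let $\zeta=w^{k+1}-w^k$. Smoothness and strong convexity imply

$$H(w^{k+1})-H(p)\le\langle\xi^k-e^k,w^{k+1}-p\rangle+\tfrac L2\|\zeta\|^2-\tfrac\mu2\|w^k-p\|^2.$$

The projection satisfies

$$2\alpha\langle\xi^k,w^{k+1}-p\rangle\le\|w^k-p\|^2-\|w^{k+1}-p\|^2-\|\zeta\|^2.$$

We combine these with $L/2\le1/(4\alpha)$ and the two inequalities

$$-\langle e^k,\zeta\rangle\le\alpha\|e^k\|^2+\frac{\|\zeta\|^2}{4\alpha},\qquad-\langle\bar e^k,w^k-p\rangle-\frac\mu2\|w^k-p\|^2\le\frac{\|\bar e^k\|^2}{2\mu}.$$

The result is

$$\delta_{k+1}\le\frac{E\|w^k-p\|^2-E\|w^{k+1}-p\|^2}{2\alpha}+\frac{\delta_k+\delta_0}{10}+12\alpha T\sigma^2+\frac{2\sigma^2}\mu .$$

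Let $\bar\delta$ be the average of $\delta_1,\dots,\delta_T$. We have $E\|w^0-p\|^2\le2\delta_0/\mu$ and $5\le\alpha\mu T\le6$. Summation therefore gives $0.9\,\bar\delta\le0.4\,\delta_0+74\sigma^2/\mu$, and hence

$$\bar\delta\le\delta_0/2+90\sigma^2/\mu .$$

By convexity, $\bar\delta$ bounds the initial gap of the next epoch. The first gap is at most $\Lambda\eta$. The output thus has mean squared distance from $p$ at most

$$\frac2\mu\Big(\frac{\Lambda\eta}{4\Lambda^2\kappa t}+\frac{180\sigma^2}\mu\Big)=\frac{\eta^2}t ,$$

which proves (9).

**4. Proximal points.** Put $d(u)=\|p_\lambda(u)-u\|$. We show that, for every $u\in X$,

$$E\|\mathrm{Prox}(u;t)-p_\lambda(u)\|^2\le\eta^2/t,\tag{11}$$

and that the expected number of rounds is $\tilde O(1+d(u)/\eta)$.

Call a round successful if its new $c$ is within $\eta/(2\sqrt t)$ of $p_\nu(u)$. Suppose that the round starts with $\|c-p_\nu(u)\|\le\eta$. By (9), each output is farther than $\eta/(6\sqrt t)$ from $p_\nu(u)$ with probability at most $1/4$. By Hoeffding's inequality, more than half are within this distance, except with probability $e^{-q/8}$. Since two majorities intersect, the round is then successful. This is the majority device of Nemirovski and Yudin (1983).

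The starting condition holds in the first round by (6). After a successful round, $\|p_\nu(u)-u\|\le\|c-u\|+\eta/2$. By (6), the update (4) then moves $p_\nu(u)$ by at most $\eta/2$, so the starting condition holds again.

The fraction in (4) always lies in $[\eta/3,1]$, and $\ln\nu$ has to decrease by $\ln\kappa$ in total. There are therefore at most $I$ rounds. All of them succeed, except with probability $Ie^{-q/8}\le\eta^2/(2t)$. The output always lies in $X$, so (11) follows.

If all rounds succeed, (6) gives $2\|c-u\|+\eta\le2d(u)+2\eta$ throughout. There are then at most $2+4(1+d(u)/\eta)\ln\kappa$ rounds. Failure adds at most $I\eta^2/2$ to the expectation.

**5. One stage.** Let

$$\Psi(u)=\min_{x\in X}\{\Phi(x)+\tfrac\lambda2\|x-u\|^2\}.$$

This function is convex, with $\lambda$-Lipschitz gradient $\lambda(u-p_\lambda(u))$. It satisfies $\Psi\le\Phi$ on $X$ and $\Psi(\Pi_Xu)\le\Psi(u)$ everywhere. Its minimum is $\Phi^*=\min_X\Phi$, attained at a minimizer $x^*$ of $\Phi$ on $X$.

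At step $k$ write $g=\nabla\Psi(u^k)$ and $\lambda(u^k-\hat p^k)=g+e$. By (7) and (11), conditionally on the past,

$$\|Ee\|\le\lambda\eta^2\le\eta,\qquad E\|e\|^2\le\lambda^2\eta^2\kappa\theta=\lambda\theta\eta .$$

We argue by linear coupling (Allen-Zhu and Orecchia, 2017). Smoothness, convexity and the update of $v^k$ give, respectively,

$$\Psi(x^{k+1})\le\Psi(u^k)-\frac{\|g\|^2}{2\lambda}+\frac{\|e\|^2}{2\lambda},$$

$$\Psi(u^k)\le(1-\theta)\Psi(x^k)+\theta\Phi^*+\theta\langle g,v^k-x^*\rangle,$$

$$\theta\langle g+e,v^k-x^*\rangle\le2\eta\big(\|v^k-x^*\|^2-\|v^{k+1}-x^*\|^2\big)+\frac{\|g\|^2+\|e\|^2}{4\lambda}.$$

Put $\Delta_k=E\Psi(x^k)-\Phi^*$. Add the three inequalities, take expectations and sum over $k$. Since $\|g\|=\lambda d(u^k)$, we obtain

$$\theta\sum_{k<K}\Delta_k+\frac\lambda4\sum_{k<K}E\,d(u^k)^2\le\Delta_0+2\eta+2K\theta\eta.\tag{12}$$

As $4\le K\theta\le5$, it follows that $E\Psi(\bar x)-\Phi^*\le\Delta_0/4+5\eta/2$. We have $\Phi(p_\lambda(\bar x))\le\Psi(\bar x)$. By (5) and (11), the final call to Prox adds at most $\eta$ to the expected value of $\Phi$.

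Let $r$ and $r^+$ be the expected gaps in $F_Z$ before and after the stage. By (5), $\Delta_0\le r+\ell\eta$, and so

$$r^+\le(r+\ell\eta)/4+7\eta/2+\ell\eta\le r/4+5\ell\eta .$$

Initially $r\le1$. By induction, $r\le20\ell\eta$ and $r^+\le10\ell\eta$ at every stage. This proves the stated accuracy.

**6. Total cost.** As in Monteiro and Svaiter (2013), the same inequality controls the lengths of the proximal steps. Since $\Delta_0\le21\ell\eta$, (12) yields

$$\sum_{k<K}E\,d(u^k)^2=O(\ell\eta/\lambda)=O(\ell\kappa\eta^2).$$

The same bound holds for $E\,d(\bar x)^2$, because $\lambda d(\bar x)^2/2\le\Psi(\bar x)-\Phi^*$.

Now $1+d/\eta\le2+d^2/\eta^2$ and $\kappa\le1/\theta$. The sum of $1+d/\eta$ over the points $u^0,\dots,u^{K-1},\bar x$ therefore has expectation $O(\ell/\theta)$.

By parts 3 and 4 and by (8), the call at any one of these points has conditional expected cost

$$(1+d/\eta)\,\tilde O(1)\ \text{sweeps},\qquad(1+d/\eta)\,\tilde O(N+\kappa/\theta)\ \text{evaluations}.$$

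A stage thus costs $\tilde O(1/\theta)$ sweeps and $\tilde O(N/\theta+\eta^{-2})$ evaluations. Finally, $1/\theta\le R(\eta,M)$, and the last $\eta$ is at least $\varepsilon/(20\ell)$. Summing the geometric series over the stages proves the cost bounds.

**7. Convergence with probability 1.** Every sweep of $Z_j$ ends almost surely, so every $\hat x^j$ is defined. By (c), for each $x$ and $\varepsilon>0$ the set of $\varepsilon$-maximizers of $f(x,\cdot)$ meets a cell of positive measure. Hence $F-\omega_j\le F_{Z_j}\le F$, and

$$F(\hat x^j)-F^*\le\omega_j+\big[F_{Z_j}(\hat x^j)-\min_XF_{Z_j}\big].$$

The bracket exceeds $j^22^{-j}$ with probability at most $j^{-2}$. The Borel–Cantelli lemma gives the asserted bound. Uniform continuity gives $\omega_j\to0$, and compactness of $X$ then gives $\operatorname{dist}(\hat x^j,X^*)\to0$. ∎

Besides the working set, $\mathcal A(Z,\varepsilon)$ stores only logarithmically many vectors of $\mathbb R^n$. If the source repeats points within a sweep, it also needs $N$ bits to recognize the repetitions.

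The next lemma converts sweeps into draws in two common situations.

**Lemma.** *Assume (a) and (b).*

*1. If the arrivals are independent draws from a measure on $Z$ that gives every point mass at least $\beta$, then $\mathcal A(Z,\varepsilon)$ uses on average $\tilde O(R(\varepsilon,M)/\beta)$ arrivals. For the uniform measure its total cost is $\tilde O(NR(\varepsilon,M)+\varepsilon^{-2})$.*

*2. Let $Y=[0,1]^m$, let $P$ be uniform, let $f$ be Lipschitz in $y$ uniformly in $x$, and let $M=2$. With probability 1, the last $\hat x^j$ available after $s$ operations has error $O(s^{-1/(m+1)}\ln^Cs)$ for a constant $C$.*

**Proof.** While $k$ points remain unseen, the mean wait for a new one is at most $1/(k\beta)$. A sweep therefore has mean length at most $\ell/\beta$. Wald's identity gives the first statement.

In the second case (c) holds, $N=2^{jm}$ and $\omega_j=O(2^{-j})$. The $j$-th run has expected cost $O(j^a2^{j(m+1)})$ for some $a$. By Markov's inequality and the Borel–Cantelli lemma, the first $j+1$ runs together cost $O(j^{a+2}2^{j(m+1)})$ almost surely. This quantity exceeds $s$ when $\hat x^j$ is the last available output. The error of that output is $O(j^22^{-j})$ by Theorem 1, and the statement follows. ∎

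For comparison, the grid bound of Gladin, Popova and Babinskii (2026, Corollary 1) corresponds to the exponent $1/(m+2)$. We do not claim that $1/(m+1)$ is optimal within this Lipschitz subclass.

## 3. Lower bounds

The construction below modifies the randomly assigned chain of Carmon et al. (2021). Chains split among several functions also appear in Arjevani and Shamir (2015) and Woodworth and Srebro (2016). We distribute the links among just $4M$ hidden points, too many for the working set. We then combine the links of each point in a Euclidean norm, which permits a longer chain.

**Theorem 2.** *There are absolute constants $c_0,C,\varepsilon_0>0$ with the following property. Suppose that*

*(a) $0<\varepsilon\le\varepsilon_0$, $M\ge2$, $N\ge4M$, $Q\ge2$ and $n\ge C\varepsilon^{-8}\ln(Q/\varepsilon)$;*

*(b) $X=B(0,1/2)\subset\mathbb R^n$, $Y$ has $N$ points, and the source is arbitrary;*

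*(c) for every $f$ satisfying assumption (b) of Theorem 1, a given randomized $M$-element procedure has expected error at most $\varepsilon$ and uses on average at most $s$ arrivals and $Q$ evaluations.*

*Then*

$$s\ge c_0NR(\varepsilon,M),\qquad Q\ge c_0\varepsilon^{-2}.$$

*The bound on $s$ remains true if an evaluation may instead return the exact solution of*

$$\min_{x\in X}\Big\{\max_{y\in W}f(x,y)+\frac\rho2\|x-u\|^2\Big\},\qquad u\in X,\ \rho>0.\tag{13}$$

**Proof.**

**1. The functions.** Put

$$T=\Big\lfloor\max\Big\{\frac1{48\varepsilon\sqrt M},\ (24\varepsilon)^{-2/3}\Big\}\Big\rfloor .$$

For small $\varepsilon_0$ we have $T\ge16$, and $T$ is at least a constant multiple of $R(\varepsilon,M)$. Set

$$a=\frac1{2\sqrt T},\qquad\alpha=\frac a{6T},\qquad d=\big\lceil72T^3\ln\big(24T(12Q+1)\big)\big\rceil .\tag{14}$$

By (a), $\mathbb R^n$ contains $T$ disjoint blocks of $d$ coordinates. Let $v_t$ have independent random entries $\pm d^{-1/2}$ on block $t$ and zeros elsewhere. These vectors are independent and orthonormal. Write $b_t(x)=\langle v_t,x\rangle$ and $b_0=a$. For fixed $x\in X$, Hoeffding's inequality gives

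$$\Pr\{|b_t(x)|\ge\alpha\}\le2e^{-2\alpha^2d}\le\frac1{12T(12Q+1)}.\tag{15}$$

Choose a uniformly random set $S\subset Y$ of $4M$ points, and then choose $y_1,\dots,y_T$ independently and uniformly in $S$. Define the links $\psi_t$ and the function $f$ by

$$\psi_t(x)=\big(b_{t-1}(x)-b_t(x)-2\alpha\big)_+,\qquad f(x,y)=\frac12\Big(\sum_{t:\,y_t=y}\psi_t(x)^2\Big)^{1/2}.$$

Each $f(\cdot,y)$ is convex and 1-Lipschitz on $\mathbb R^n$. Evaluations return its subgradient of least norm. The point $a\sum_tv_t\in X$ shows that $F^*=0$.

If $b_T(x)<\alpha$, then $\sum_t\psi_t(x)\ge a-3\alpha T=a/2$. At most $k=\min\{4M,T\}$ of the functions are nonzero, so

$$a^2/4\le T\sum_t\psi_t(x)^2\le4Tk\,F(x)^2 .$$

By the choice of $T$,

$$b_T(x)<\alpha\quad\Longrightarrow\quad F(x)\ge\frac1{8T\sqrt k}\ge3\varepsilon.\tag{16}$$

**2. A simulated run.** Stop the procedure, with output 0, if it asks for more than $12s$ arrivals or more than $12Q$ evaluations. This changes the output with probability at most $1/6$.

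We simulate the stopped procedure with a counter $p$, initially 0. After every arrival, increase $p$ repeatedly as long as $p<T$ and $y_{p+1}\in W$. Answer all requests using only the links $1,\dots,p$.

Until the counter reaches $t$, the simulated run does not involve $v_t$. We may therefore apply (15) to every point chosen before that time. By a union bound, with probability at least $11/12$, every query point, every centre $u$ in (13), and the output satisfy

$$|b_t(\cdot)|<\alpha\quad\text{for all }t\text{ greater than the current }p.\tag{17}$$

On this event the simulated answers are the true ones. Indeed, link $p+1$ belongs to no point of $W$, and by (17) the later links vanish in a neighbourhood of the query point.

For (13), the truncated maximum depends only on the projection of $x$ onto the span of $v_1,\dots,v_p$. The optimality conditions on the ball show that the orthogonal component of the solution is that of $u$ multiplied by a number in $(0,1]$. The solution therefore satisfies (17). The true objective is nowhere smaller than the truncated one and equals it at this solution, so the two minimizers coincide.

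**3. Growth of the counter.** Condition on $S$, the source, the vectors $v_t$ and the procedure's random numbers. Let $U$ be the number of the first $\lfloor12s\rfloor$ source terms that lie in $S$. Divide these source terms into at most $1+U/M$ consecutive groups, each with at most $M$ terms from $S$.

Consider the simulation just before a group begins, with counter $p$. Let $A$ consist of the points of $S$ that are in $W$ or occur in the group. Then $|A|\le2M=|S|/2$.

So far the run has examined only $y_1,\dots,y_{p+1}$, so $y_{p+2},y_{p+3},\dots$ are still independent and uniform in $S$. An increase of at least $r+1$ during the group requires $y_{p+2},\dots,y_{p+r+1}\in A$. This has conditional probability at most $2^{-r}$. The expected increase is therefore at most 2.

Since $S$ is independent of the source, $EU\le48sM/N$. The final counter thus has expectation at most $2+96s/N$.

Suppose that $s\le NT/768$. Then the counter reaches $T$ with probability at most $1/4$. By (16) and (17), the original procedure has error at least $3\varepsilon$ with probability at least

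$$1-\tfrac16-\tfrac1{12}-\tfrac14=\tfrac12 .$$

For some fixed $f$ its expected error then exceeds $\varepsilon$, contrary to (c). Hence $s>NT/768$.

**4. Evaluations.** This part is the classical argument of Nemirovski and Yudin (1983). Take instead $T=\lfloor(12\varepsilon)^{-2}\rfloor$, keep (14), and let

$$f(x,y)=\max_{1\le t\le T}\{b_t(x)-2\alpha t\}\quad\text{for every }y .$$

The point $-a\sum_tv_t$ shows that $F^*\le-a$.

Suppose that $12Q\le T-1$. Stop the procedure if it exceeds $12Q$ evaluations, and answer its $r$-th evaluation using only the terms $t\le r$. By (15), with probability at least $11/12$, each $r$-th query has $|b_t|<\alpha$ for all $t\ge r$, and the output has $|b_T|<\alpha$.

On this event every omitted term is strictly smaller than term $r$, so the answers are true. At the output, $F\ge-\alpha-2\alpha T\ge-a/2$. The error is therefore at least $a/2\ge3\varepsilon$ with probability at least $5/6$, again contrary to (c). ∎

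Together with the Lemma, this determines the worst-case total cost under uniform sampling. For $2\le M\le N/4$ and large $n$, it is $NR(\varepsilon,M)+\varepsilon^{-2}$ up to logarithmic factors.

## 4. Bounds for partially known distributions

Ermoliev and Gaivoronski were motivated by problems in which a distribution is known only through moment inequalities. Let $\varphi_0,\dots,\varphi_n$ be continuous on $Y$, and consider

$$V=\max\Big\{\int\varphi_0\,dH:\ \int\varphi_k\,dH\le0,\ k=1,\dots,n\Big\},$$

where $H$ ranges over the probability measures on $Y$. Suppose that some measure satisfies all the constraints with a known slack $\delta>0$. By the minimax theorem, $V=\inf_{x\ge0}F(x)$ for

$$f(x,y)=\varphi_0(y)-\sum_kx_k\varphi_k(y).$$

We have $F(x)\ge\min\varphi_0+\delta\sum_kx_k$ and $F(0)=\max\varphi_0$. The minimization can thus be restricted to the simplex

$$X=\Big\{x\ge0:\ \sum_kx_k\le(\max\varphi_0-\min\varphi_0)/\delta\Big\}.$$

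After scaling, Theorem 1 applies. For any $P$ satisfying its assumption (c), the values $F(\hat x^j)$ are upper bounds on $V$ that converge to $V$ with probability 1. If $Y$ consists of $N$ uniformly sampled scenarios, expected accuracy $\varepsilon$ in the scaled problem costs $\tilde O(N/\varepsilon+\varepsilon^{-2})$ operations, with two scenarios kept at a time. Here $f$ is affine in $x$, and Theorem 2 makes no assertion about that subclass.
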